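# Almost Lipschitz convergence rates for regularizing general complementarity problems with subanalytic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study solvable general nonlinear complementarity problems whose data are continuous and subanalytic, possibly nonsmooth, and known only up to a uniform error $\delta$. No $P_0$ property, source condition or constraint qualification is assumed. Extrapolating the minimal values of a Tikhonov functional gives a minimal norm solution with error $O(\delta\log^k(1/\delta))$, where $k$ depends on the problem. If that solution is not unique, an auxiliary vector must be chosen outside a null set. A second, nonconstructive method recovers the whole solution set in a box with Hausdorff error $O(\delta^{1-\varepsilon})$ for every $\varepsilon>0$. Both rates are asymptotic for each fixed problem. No method attains one fixed $k$ for all analytic problems, and no method attains any common rate for all $C^\infty$ problems.

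## 1. Introduction

Write $E^n$ for Euclidean $n$-space and $\|\cdot\|$ for its norm. For continuous maps $g,h:E^n\to E^m$, the general complementarity problem asks for $x$ with

$$g(x)\le0,\qquad h(x)\le0,\qquad\langle g(x),h(x)\rangle=0.\tag{1.1}$$

Let $S$ be its solution set. A point of $S$ nearest to a given $x^*$ is an $x^*$-minimal norm solution ($x^*$-MNS). The choice $g(x)=-x$, $h=-F$ gives the classical problem

$$x\ge0,\qquad F(x)\ge0,\qquad\langle x,F(x)\rangle=0.\tag{1.2}$$

Put $f=(g,h)$ and $r_f(x)=\max_i|\max\{g_i(x),h_i(x)\}|$, so that $S$ is the zero set of $r_f$. We are given only $\delta$ and a continuous map $f^\delta$ with

$$\sup_x\|f^\delta(x)-f(x)\|\le\delta.\tag{1.3}$$

Then $|r_{f^\delta}-r_f|\le\delta$. The question is how accurately the solutions can be found from these data.

The usual regularization of (1.2) replaces $F(x)$ by $F(x)+tx$, and is studied for $P_0$-functions [8, 9]. The paper [1] notes that its rate was unknown. To dispense with the $P_0$ property, [1] minimizes a Tikhonov functional whose terms carry different powers of a parameter $\alpha$. For exact data it proves the rate $O(\sqrt\alpha)$, under differentiability and the source and smallness conditions of [7]. For noisy equations those conditions give $O(\sqrt\delta)$ [7].

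Without source conditions, one has Hölder estimates of Łojasiewicz type [3, 11, 17, 19], whose exponents can be arbitrarily small. Tikhonov minimizers really do suffer this loss. Take $F(x)=(x-2)^s$ with $s$ odd, $F^\delta=F-\delta$ and $x^*=3$. The point $2+\delta^{1/s}$ has zero residual and is closer to $x^*$ than every point to its left. So the error is at least $\delta^{1/s}$, whatever the parameter.

Better stability is known for regular zero sets [15] and along the strata of finite-dimensional families [20]. Isolated multiple zeros of analytic systems can be computed accurately by deflation, which uses derivatives [4]. These results do not cover nonsmooth problems with singular solution sets when only perturbed function values are available.

We show that for continuous subanalytic data the loss of exponent can be avoided. The reason is that the minimal *value* of a Tikhonov functional is Lipschitz in the data and has a Puiseux expansion in the parameter. Theorem 2.1 uses this to compute an $x^*$-MNS. Theorem 2.2 treats the whole solution set in a box, and Theorem 2.3 gives lower bounds.

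Several ideas are borrowed. Extrapolation of linear Tikhonov regularization appears in [12], and fitting Puiseux series is the endgame of [18]. Preferring a degenerate problem that fits the data goes back to Kahan [13]. Approximation of definable sets by compact families is studied in [10], and our last selection step is Lepskii's [14]. The steps we believe to be new are the extraction of solutions from noisy minimal values and the passage from generic to singular points in Lemmas 2.2–2.5.

**Definition.** A continuous map is *subanalytic* if its graph over every compact box is a subanalytic set.

This class contains the analytic maps and the continuous semialgebraic maps. It is closed under composition, maxima, minima and partial minimization over boxes. We use four standard facts.

**(F1)** The globally subanalytic sets include the compact subanalytic sets and form an o-minimal structure [5]. In an o-minimal structure, a definable set $X$ splits into finitely many cells, definable without new parameters. If $X\ne\emptyset$, its frontier $\overline X\setminus X$ and the discontinuity set of a definable function on $X$ have dimension less than $\dim X$ [6].

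**(F2)** If $H$ is bounded and globally subanalytic on $B\times(0,1]$, there is an integer $p\ge1$ such that, for every $y\in B$, the function $\tau\mapsto H(y,\tau^p)$ extends analytically to $\tau=0$. This is Puiseux's theorem with parameters, a consequence of the preparation theorem [16].

**(F3)** If $u,v\ge0$ are continuous and subanalytic on a compact subanalytic set and $u^{-1}(0)\subset v^{-1}(0)$, then $u\ge cv^M$ for some $c,M>0$ [2].

**(F4)** A compact subanalytic set is a finite union of images $\pi([0,1]^d)$, with each $\pi$ analytic near the cube [2, Theorem 0.1].

We now describe the first method. Let $\delta<1/e$ and put

$$L=\log(1/\delta),\qquad t_l=\exp(-l/L^3),\qquad l=0,1,\dots,\lfloor L^4\rfloor.$$

Given numbers $v_l$, take the least integer $\nu\ge1$ for which some polynomial $Q$ of degree at most $L$ satisfies

$$|t_l^3\,Q(t_l^{1/\nu!})-v_l|\le3\delta\quad\text{whenever } t_l^{1/\nu!}\le1/\nu.\tag{1.4}$$

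This is a system of linear inequalities, and it is vacuous for large $\nu$. Choose any such $Q$ and put $\mathrm{Ext}(v_l)=Q(0)$.

For $b\in E^n$ and $0<t\le1$, define

$$V^\delta(t,b)=\min_{x\in E^n}\{r_{f^\delta}(x)+t\|x-x^*\|^2+t^2\langle b,x\rangle\}.\tag{1.5}$$

Fix $b$, and let $e_1,\dots,e_n$ be the standard basis. The regularized solution $x^\delta$ has the coordinates

$$x_i^\delta=\mathrm{Ext}\big(V^\delta(t_l,b+t_le_i)-V^\delta(t_l,b)\big).\tag{1.6}$$

The method needs $O(nL^4)$ minimal values. It uses no derivatives and no information about the structure of $f$.

## 2. Main results

**Lemma 2.1.** *Let $A$ be a bounded globally subanalytic function on $(0,1]$. There are $C$ and $k$ such that, for all small $\delta$, the inequalities $|v_l-t_l^3A(t_l)|\le2\delta$ imply*

$$|\mathrm{Ext}(v_l)-A(0+)|\le C\delta L^k.$$

**Proof.** By (F2), there are $p$, $R\le1$ and $M\ge1$ such that $A(s^p)$, $0<s\le R$, extends holomorphically to $|s|\le R$ with modulus at most $M$. Fix an integer $\mu\ge p$ with $\mu R\ge2eM$, and put $P=\mu!$. The function $A(s^P)$ has an extension with the same bound on the same disc. Its Taylor polynomial $Q_*$ of degree $\lfloor L\rfloor$ approximates it on $[0,1/\mu]$ within

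$$2M(\mu R)^{-\lfloor L\rfloor-1}\le\delta.$$

Thus $Q_*$ satisfies (1.4) for $\mu$, and the selected $\nu$ is at most $\mu$. The polynomial

$$\Pi(s)=s^{3P}\big(Q(s^{P/\nu!})-Q_*(s)\big)$$

has degree at most $D=P(L+3)$. At every node $s_l=t_l^{1/P}\le1/\mu$, condition (1.4) applies to both $Q$ and $Q_*$, so $|\Pi(s_l)|\le6\delta$.

Each point of $[0,1/\mu]$ is within $O(L^{-3}+\delta^{1/P})=o(D^{-2})$ of such a node. Markov's inequality on this interval reads $\max|\Pi'|\le2\mu D^2\max|\Pi|$. It follows that $\max|\Pi|\le12\delta$ for small $\delta$. Applying Markov's inequality $3P$ times gives

$$(3P)!\,|Q(0)-A(0+)|=|\Pi^{(3P)}(0)|\le12\delta(2\mu D^2)^{3P}.\qquad\square$$

**Theorem 2.1.** *Let $g,h$ be continuous and subanalytic, let $S\ne\emptyset$, and let $x^*\in E^n$. For almost every $b$ there are an $x^*$-MNS $\tilde x$ and constants $C,k,\delta_0>0$ such that*

$$\|x^\delta-\tilde x\|\le C\delta\log^k(1/\delta)$$

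*for all $\delta\le\delta_0$ and all data satisfying (1.3). If the $x^*$-MNS is unique, this holds for every $b$.*

**Proof.** Let $V$ be the value (1.5) for exact data, so $|V^\delta-V|\le\delta$. Comparing a minimizer $x$ with any $z\in S$ gives

$$t^{-1}r_f(x)+\|x-x^*\|^2+t\langle b,x\rangle\le\|z-x^*\|^2+t\langle b,z\rangle.$$

For bounded $b$, the minimizers therefore stay in a fixed box, and each of their cluster points as $t\to0$ is an $x^*$-MNS. In particular, $V$ is globally subanalytic when $b$ is restricted to a box.

The function $\psi_t(b)=t^{-2}(V(t,b)-V(t,0))$ is concave, and every minimizer for $(t,b)$ is a supergradient of $\psi_t$ at $b$. Hence the functions $\psi_t$ are uniformly Lipschitz on bounded sets. By (F2) they converge pointwise as $t\to0$, and therefore locally uniformly, to a concave function $\psi$.

Almost every $b$ is a point of differentiability of $\psi$. Fix such a $b$. If $b_t\to b$, every cluster point of minimizers for $(t,b_t)$ is a supergradient of $\psi$ at $b$. These minimizers therefore converge to $\tilde x=\nabla\psi(b)$, which is an $x^*$-MNS. When the $x^*$-MNS is unique, they converge to it for every $b$.

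Now put

$$A_i(t)=t^{-3}\big(V(t,b+te_i)-V(t,b)\big).$$

This number lies between the $i$th coordinates of a minimizer for $(t,b+te_i)$ and a minimizer for $(t,b)$. Thus $A_i$ is bounded and $A_i(0+)=\tilde x_i$. The numbers used in (1.6) differ from $t_l^3A_i(t_l)$ by at most $2\delta$, so Lemma 2.1 applies. $\square$

For monotone problems, global minimization is not needed.

**Corollary 2.1.** *Let $F$ be continuous, monotone and subanalytic, and let (1.2) have the least norm solution $\tilde x$. Let $F^\delta$ be continuous with $\sup\|F^\delta-F\|\le\delta$, and let $x_t^\delta$ solve (1.2) for the map $F^\delta(x)+tx$. Then, for some $k$ and all $i$,*

$$\big|\mathrm{Ext}\big(t_l^3(x^\delta_{t_l})_i\big)-\tilde x_i\big|=O(\delta\log^k(1/\delta)).$$

**Proof.** The point $x_t^\delta$ exists by coercivity. The exact trajectory $x_t$ is bounded and tends to $\tilde x$ [9, Section 12.2], and it is globally subanalytic by (F1). Adding the two variational inequalities and using the monotonicity of $F$ gives $t\|x_t^\delta-x_t\|\le\delta$. Apply Lemma 2.1. $\square$

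We turn to the whole solution set, and allow further objectives to be minimized over it in order of priority. From now on, a *box* is compact and has rational vertices. Distances between points and sets, including the Hausdorff distance $d_H$, refer to the maximum norm $|\cdot|$.

Fix a box $K\subset E^n$ and an integer $N\ge0$. Enlarge the data to $f=(g,h,\varphi_1,\dots,\varphi_N)$, require (1.3) only on $K$, and put

$$S_0(f)=S\cap K,\qquad S_i(f)=\operatorname*{argmin}_{S_{i-1}(f)}\varphi_i\quad(1\le i\le N).$$

For $N=0$ the target is the solution set in $K$. For $N=1$ it is the solution set of a program with complementarity constraints, for example the set of all $x^*$-MNS in $K$.

**Theorem 2.2.** *There is a map $R$ that assigns a compact set to each pair $(f^\delta,\delta)$ and has the following property. For every continuous subanalytic $f$ with $S_0(f)\ne\emptyset$ and every $\varepsilon>0$, there is $\delta_0>0$ such that*

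$$d_H\big(R(f^\delta,\delta),S_N(f)\big)\le\delta^{1-\varepsilon}$$

*for all $\delta\le\delta_0$ and all data satisfying (1.3) on $K$.*

The proof needs four lemmas, in which $f$ is fixed and $0<\varepsilon<1$. We write $d_X=\min\{1,\operatorname{dist}(\cdot,X)\}$, with $d_\emptyset=1$.

*Definable* will mean first-order definable **without parameters** in $(\mathbb R,+,\cdot,<,f|_K)$. This structure is o-minimal by (F1), and its language is countable. Each definable set or function $X$ comes with a chosen formula. For a continuous map $w$ on $K$, we denote by $X^w$ the object defined by that formula with $w$ in place of $f$.

In the lemmas, $\delta=\max_K\|w-f\|$. An assertion holds *for admissible $w$* if there are a sentence $\Phi$ true for $f$ and a number $\delta_0>0$ such that it holds for every continuous $w$ that satisfies $\Phi$ and has $0<\delta\le\delta_0$. We may add finitely many true sentences to $\Phi$ and decrease $\delta_0$ at will. Constants occurring in sentences are taken rational.

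A *term* is an expression $H(y,\tau)$, with $y$ in a box and $0<\tau\le1$. It is built from rational polynomials in $y$ and components of $f$, evaluated at variables ranging in $K$, by these operations:

- sums, maxima and minima;
- multiplication by $c\tau^j$, where $c\in\mathbb Q$ and $j\in\mathbb Z$;
- minimization of one variable over an interval with rational endpoints.

Terms are continuous and definable. By induction on its construction, each term satisfies

$$|H^w(y,\tau)-H(y,\tau)|\le C\tau^{-k}\delta\tag{2.1}$$

for some $C$ and $k\ge1$ and all continuous $w$.

**Lemma 2.2.** *For every continuous definable function $u$ on a box $B$, there is a term $H$ with $|H-u|\le C\tau$ on $B\times(0,1]$. Consequently, there is $\gamma>0$ such that $|u^w-u|\le\delta^\gamma$ on $B$ for admissible $w$.*

**Proof.** Call a function *approximable* if it is the uniform limit of a term as $\tau\to0$. By (F2), the error is bounded by a positive power of $\tau$. Replacing $\tau$ by a power of itself makes the error $O(\tau^j)$ for any prescribed $j$. By the analogue of (2.1), we may therefore use approximable functions as further building blocks of terms without obtaining new limits.

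Call a compact set *approximable* if it is the zero set of a nonnegative approximable function on a box. Such sets include the graph of $f$ and the subsets of boxes given by nonstrict rational polynomial inequalities.

*Step 1: distances.* If $A$ is the zero set of an approximable $u\ge0$ on $B$, then

$$\min\Big\{1,\ \min_{x\in B}\big(|y-x|+\tau^{-1}u(x)\big)\Big\}$$

increases to $d_A(y)$ as $\tau\to0$. By Dini's theorem, $d_A$ is approximable on every box. Taking minima, sums and partial minima shows that approximable sets are closed under finite unions, intersections, products and coordinate projections.

*Step 2: closures of differences.* Let $A,A'$ be approximable and contained in $B$. Put $D=\overline{A\setminus A'}$ and

$$G(y,\tau)=\min\Big\{1,\ \min_{x\in B}\big(|y-x|+\tau^{-2}d_A(x)+2\tau^{-1}(\tau-d_{A'}(x))_+\big)\Big\}.$$

If the inner expression is less than $1$ at $x$, then $d_A(x)<\tau^2$ and $d_{A'}(x)>\tau/2$. For $\tau<1/2$, a point of $A$ nearest to $x$ then lies outside $A'$. Hence $G\ge d_D-\tau^2$.

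On the other hand, $G\le d_{A_\tau}$, where $A_\tau=\{x\in A:d_{A'}(x)\ge\tau\}$. By Dini's theorem, $d_{A_\tau}\to d_D$ uniformly on boxes. Thus $D$ is approximable.

*Step 3: projections.* Call a finite union of differences of approximable sets *constructible*. These sets are closed under finite unions, intersections and differences, and their closures are approximable.

Let $\pi$ be a coordinate projection and $Y=\pi(A\setminus A')$. We show that $Y$ is constructible by induction on its dimension, the empty set being trivial. The set $A_0=\overline Y=\pi(D)$ is approximable. On $A_0$ put

$$\theta(y)=\max\{d_{A'}(x):x\in A,\ \pi x=y\},$$

so that $Y=\{\theta>0\}$. The set $\hat Y=\{(y,s):y\in A_0,\ 0\le s\le\theta(y)\}$ is a projection of the zero set of

$$d_A(x)+d_{A_0}(\pi x)+(s-d_{A'}(x))_+,\qquad 0\le s\le1,$$

and so is approximable. By Steps 1 and 2, so is

$$A_1=\big\{y:(y,0)\in\overline{(A_0\times[0,1])\setminus\hat Y}\big\}.$$

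The set $A_1$ contains $A_0\setminus Y$, and its other points are discontinuities of $\theta$. Hence $\dim A_1<\dim Y$. The identity

$$Y=(A_0\setminus A_1)\cup\pi\big((A\cap\pi^{-1}A_1)\setminus A'\big)$$

completes the induction.

*Step 4: definable functions.* Let $\kappa$ apply $s\mapsto s/(1+|s|)$ to each coordinate. Consider the sets $X$ for which $\kappa(X)$ is constructible. They include the graph of $f$ and the semialgebraic sets over $\mathbb Q$. They are closed under Boolean operations, products, permutations of coordinates and, by Step 3, projections. Thus they include all definable sets.

If $X$ is compact and definable, then $\kappa(X)$ is closed and constructible, hence approximable. Intersecting with the graph of $\kappa$ and projecting shows that $X$ is approximable.

Apply this to the graph $\Gamma$ of $u$, and choose an integer $M>\max|u|$. Then

$$\min_{|s|\le M}\big(s+\tau^{-1}d_\Gamma(y,s)\big)$$

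increases to $u(y)$, uniformly by Dini's theorem. This proves the first assertion.

Finally, add the inequality $|H-u|\le C\tau$ to $\Phi$. By (2.1), $|u^w-u|\le C'(\tau+\tau^{-k}\delta)$. Take $\tau=\delta^{1/(k+1)}$. $\square$

Extrapolation improves this Hölder estimate away from a thin set.

**Lemma 2.3.** *Let $u$ be continuous and definable on a box $B\subset E^d$. There are a compact definable set $Z\subset B$ with $\dim Z<d$ and a number $\gamma>0$ such that, for admissible $w$,*

$$|u^w(y)-u(y)|\le\delta^{1-\varepsilon}\quad\text{whenever } y\in B,\ d_Z(y)\ge\delta^\gamma.$$

**Proof.** Take $H$ from Lemma 2.2. By (F2), after replacing $\tau$ by $\tau^p$, we may assume that each $H(y,\cdot)$ is analytic at $0$. Now fix $k$ in (2.1), and then choose an integer $J>k/\varepsilon$.

There are rational numbers $\lambda_1,\dots,\lambda_J$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_ii^{-j}=0$ for $1\le j<J$. The function

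$$G(y,\tau)=\sum_{i=1}^J\lambda_iH(y,\tau/i)$$

satisfies (2.1) with the same $k$. For each fixed $y$ it equals $u(y)+O(\tau^J)$. Hence the definable function

$$\rho(y)=\sup\{s\in(0,1]:|G(y,\tau)-u(y)|\le\tau^{J-1}\text{ for all }0<\tau<s\}$$

is positive. Let $Z$ be the closure of its discontinuity set. By compactness, the infimum of $\rho$ over $\{d_Z\ge s\}$ is positive for each $s>0$. By (F2) it is at least $cs^M$, for some $c>0$ and some integer $M\ge1$. Thus

$$|G(y,\tau)-u(y)|\le\tau^{J-1}\quad\text{whenever }0<\tau<c\,d_Z(y)^M.\tag{2.2}$$

Add (2.2) to $\Phi$.

By Lemma 2.2, $|d_Z^w-d_Z|\le\delta^{\gamma_0}$ for some $\gamma_0>0$. Choose $0<\gamma<\min\{\gamma_0,1/(MJ)\}$ and put $\tau=\delta^{1/J}$. If $d_Z(y)\ge\delta^\gamma$ and $\delta$ is small, then (2.2) applies at $(y,\tau)$ to both $f$ and $w$. Therefore

$$|u^w(y)-u(y)|\le2\tau^{J-1}+C\tau^{-k}\delta\le\delta^{1-\varepsilon}.\qquad\square$$

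**Lemma 2.4.** *Let $X\ne\emptyset$ be compact and definable. There are a compact definable set $Z\subset X$ with $\dim Z<\dim X$ and a number $\gamma>0$ such that, for admissible $w$,*

$$\operatorname{dist}(x,X^w)\le\delta^{1-\varepsilon}\quad\text{whenever } x\in X,\ d_Z(x)\ge\delta^\gamma.$$

**Proof.** Let $d=\dim X$. Split $X$ into cells, and put the closures of the cells of smaller dimension into $Z$. After a permutation of coordinates, a $d$-dimensional cell $\Delta$ is the graph of a bounded continuous definable map $\theta$ on a bounded open set $U\subset E^d$.

On a box containing $\overline U$, put $a=d_{E^d\setminus U}$, and let $b=a\theta$ on $U$ and $b=0$ elsewhere. Both are continuous and definable. Add to $\Phi$ the sentence

$$a(y)>0\ \Longrightarrow\ (y,b(y)/a(y))\in X.$$

Apply Lemma 2.3, with $\varepsilon/3$, to $a$ and to the components of $b$. Let $Z_0$ be the union of $\partial U$ and the resulting exceptional sets. Let $\gamma_0\le\varepsilon/3$ be a common exponent.

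Put into $Z$ the set $Z_\Delta=\{(y,z)\in\overline\Delta:y\in Z_0\}$, which has dimension less than $d$. By (F3), $d_{Z_0}(y)\ge c\,d_{Z_\Delta}(y,z)^M$ on $\overline\Delta$. So, if $\gamma$ is small enough, every $x=(y,\theta(y))\in\Delta$ with $d_Z(x)\ge\delta^\gamma$ satisfies

$$a(y)\ge d_{Z_0}(y)\ge\delta^{\gamma_0}.$$

Then $a^w(y)\ge\delta^{\varepsilon/3}/2$, so $(y,b^w(y)/a^w(y))\in X^w$. At the point $y$,

$$\Big|\frac{b^w}{a^w}-\theta\Big|=\frac{|(b^w-b)-\theta(a^w-a)|}{a^w}\le C\delta^{1-2\varepsilon/3}\le\delta^{1-\varepsilon}.\qquad\square$$

It remains to reach the points near $Z$. An analytic parametrization of $X$ need not be definable from $f$, so we cannot compare it with one for $w$. We compare its Taylor polynomials instead, viewing them as points of a larger definable set.

**Lemma 2.5.** *Let $X$ be compact and definable. For admissible $w$, every $x\in X$ satisfies $\operatorname{dist}(x,X^w)\le\delta^{1-\varepsilon}$.*

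**Proof.** By (F4), it suffices to treat the points of $\pi(I)\subset X$, where $I=[0,1]^d$ and $\pi$ is analytic near $I$. We prove the following claim by induction on $\dim Y$.

*For every compact subanalytic $Y\subset I$ and every $\gamma>0$, there is $C$ such that, for admissible $w$,*

$$\operatorname{dist}(\pi(y),X^w)\le C\delta^{1-\varepsilon}\quad\text{whenever }y\in I,\ \operatorname{dist}(y,Y)\le\delta^\gamma.$$

The lemma follows by taking $Y=I$ and starting with a smaller $\varepsilon$. The claim is trivial for $Y=\emptyset$.

Choose an integer $J$ with $J\min\{\gamma,1-\varepsilon\}\ge1$. Let $P_z$ be the Taylor polynomial of $\pi$ at $z$ of degree less than $J$. Choose an integer $C_0$ that bounds the coefficients of all $P_z$, $z\in I$, and satisfies

$$|\pi(y)-P_z(y)|\le C_0|y-z|^J\qquad(y,z\in I).$$

Let $W$ consist of the pairs $(z,P)$ such that $z\in I$, $P$ is a polynomial map of degree less than $J$ with coefficients bounded by $C_0$, and

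$$\operatorname{dist}(P(y),X)\le C_0|y-z|^J\quad\text{for all }y\in I.\tag{2.3}$$

The set $W$ is compact and definable, and the analytic map $j(z)=(z,P_z)$ sends $I$ into $W$.

Repeated use of Lemma 2.4 gives compact definable sets $W=W_0\supset W_1\supset\dots\supset W_q=\emptyset$ and a number $\gamma_0>0$ with the following property. For admissible $w$, every point of $W_i$ at which $d_{W_{i+1}}\ge\delta^{\gamma_0}$ is within $\delta^{1-\varepsilon}$ of $W_i^w$. We add the inclusions $W_i\subset W$ to $\Phi$.

Put $Y_i=Y\cap j^{-1}(W_i)$ and

$$Y'=\bigcup_{i<q}\big(\overline{Y_i\setminus Y_{i+1}}\cap Y_{i+1}\big).$$

This set is compact and subanalytic. It is contained in a union of frontiers, so $\dim Y'<\dim Y$. On $\overline{Y_i\setminus Y_{i+1}}$, the function $d_{W_{i+1}}\circ j$ vanishes only at points of $Y'$. By (F3) it is at least $c\,d_{Y'}^M$ there. Hence there is $\gamma_1>0$ such that

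$$z\in Y,\quad d_{Y'}(z)\ge\delta^{\gamma_1}\quad\Longrightarrow\quad\operatorname{dist}(j(z),W^w)\le\delta^{1-\varepsilon}.\tag{2.4}$$

Now let $y\in I$ and $z\in Y$ satisfy $|y-z|\le\delta^\gamma$. If $d_{Y'}(z)<\delta^{\gamma_1}$, then $\operatorname{dist}(y,Y')\le\delta^{\min\{\gamma,\gamma_1\}/2}$ for small $\delta$, and the induction hypothesis applies.

Otherwise, (2.4) gives $(z',P')\in W^w$ within $\delta^{1-\varepsilon}$ of $(z,P_z)$. This pair satisfies (2.3) with $X^w$ in place of $X$. Therefore

$$\operatorname{dist}(\pi(y),X^w)\le|\pi(y)-P_z(y)|+|P_z(y)-P'(y)|+C_0|y-z'|^J\le C\delta^{1-\varepsilon}.\qquad\square$$

**Proof of Theorem 2.2.** First fix $\varepsilon$. The set $S_i(f)$ is the zero set in $K$ of $\rho_i(f)$, where

$$\rho_0(f)=r_f,\qquad\rho_i(f)=d_{S_{i-1}(f)}+\Big|\varphi_i-\min_{S_{i-1}(f)}\varphi_i\Big|.$$

For a sentence $\Phi$ and an integer $j\ge1$, let $T(\Phi,j)$ be the set of continuous subanalytic $f$ that satisfy $\Phi$, have $S_0(f)\ne\emptyset$, and obey the following for $0\le i\le N$:

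(a) if $w$ is continuous, satisfies $\Phi$, and $\max_K\|w-f\|\le1/j$, then every point of $S_i(f)$ is within $(\max_K\|w-f\|)^{1-\varepsilon}$ of $S_i(w)$;

(b) $d_{S_i(f)}^{\,j}\le j\rho_i(f)$ on $K$.

By Lemma 2.5 and (F3), these countably many sets cover all problems in the theorem. For $f',f''\in T(\Phi,j)$, condition (a) applies in both directions. Thus

$$d_H(S_i(f'),S_i(f''))\le\big(\max_K\|f'-f''\|\big)^{1-\varepsilon}\quad\text{if }\max_K\|f'-f''\|<1/j.\tag{2.5}$$

This estimate extends to the uniform closure of $T(\Phi,j)$. Indeed, let $f_l\in T(\Phi,j)$ converge to $f'$. By (2.5), the sets $S_i(f_l)$ converge to nonempty compact sets $\Sigma_i$. We show by induction on $i$ that $\Sigma_i=S_i(f')$. If this holds for the smaller indices, then $\rho_i(f_l)\to\rho_i(f')$ uniformly, which gives $\Sigma_i\subset S_i(f')$. Passing to the limit in (b) gives the reverse inclusion.

Enumerate the closures as $T_1,T_2,\dots$. Given $(f^\delta,\delta)$, take the first $T_i$ that contains some $f'$ with $\max_K\|f'-f^\delta\|\le\delta$, and output $S_N(f')$. If there is none, output $K$.

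Let $T_{i_0}$ be the first set containing $f$. The earlier sets are closed and finite in number, so they have positive distance from $f$. For small $\delta$ the rule therefore selects $T_{i_0}$, and by (2.5) its error is at most $(2\delta)^{1-\varepsilon}$.

Denote by $R_k$ the output for $\varepsilon=1/k$, $k\ge2$. Define $R=R_k$, where $k$ is the largest integer in $[2,2+1/\delta]$ such that

$$d_H(R_k,R_i)\le2(2\delta)^{1-1/i}\qquad(2\le i\le k).$$

Any fixed $k_0$ passes this test for small $\delta$. The selected set is then within $2(2\delta)^{1-1/k_0}$ of $R_{k_0}$, so its error is at most $3(2\delta)^{1-1/k_0}$. Since $k_0$ is arbitrary, the theorem follows. $\square$

In the last theorem, a *method* is any map from pairs $(F^\delta,\delta)$ to points or nonempty compact sets. Its *error* at $F$ is the supremum, over the allowed data, of the Hausdorff distance from its output to the solution set.

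**Theorem 2.3.** *Consider (1.2) with $n=1$, a strictly increasing $F$ and a unique solution.*

*(i) For every method and every $k$, there is a real analytic $F$ of this kind whose error is not $O(\delta\log^k(1/\delta))$.*

*(ii) For every method and every positive function $\psi$ with $\psi(0+)=0$, there is a $C^\infty$ function $F$ of this kind whose error is not $O(\psi(\delta))$.*

**Proof.** In case (i), put $\psi(\delta)=\delta\log^k(1/\delta)$. We use functions

$$F_b(x)=\Theta(x-2-b(x)),$$

where $\Theta$ is smooth, odd, bounded and strictly increasing. The function $b$ ranges over a nonempty open subset $\mathcal B$ of a complete metric space, specified below, and satisfies $|b|,|b'|<1/4$. The unique solution is the zero $a(b)\in(7/4,9/4)$ of $F_b$. Both $a(b)$ and $F_b$, the latter in the supremum norm, depend continuously on $b$.

It suffices to find, for each $b$, sequences $b_l\to b$ and $\delta_l\to0$ with

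$$\sup|F_{b_l}-F_b|<\delta_l,\qquad|a(b_l)-a(b)|/\psi(\delta_l)\to\infty.\tag{2.6}$$

To see this, suppose that the error is $O(\psi)$ for every $b$. By Baire's theorem there is $j$ such that the functions $b$ with error at most $j\psi(\delta)$ for all $\delta\le1/j$ are dense in some open ball. Two such problems at distance less than $\delta$ have common data, so their solutions differ by at most $2j\psi(\delta)$. By continuity this holds throughout the ball, contradicting (2.6).

In both cases we take

$$b_l(x)=b(x)+\eta_l\,\chi\big(l(x-a(b))\big),\qquad\chi(0)=1.$$

Once $b_l\in\mathcal B$, the derivative bound gives $|a(b_l)-a(b)|\ge4\eta_l/5$.

(i) Let $\mathcal B$ be the open ball of radius $1/4$ in the space of bounded holomorphic functions on $|\operatorname{Im}z|<1$ that are real on the real axis. Choose an even integer $s>k$, and put

$$\Theta=\tanh^{s+1},\qquad\chi(t)=(\sin t/t)^s,\qquad\eta_l=e^{-2sl}.$$

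The norm of $b_l-b$ is at most $\eta_le^{sl}\to0$. We have $|\Theta'(t)|\le(s+1)|t|^s$, $|x-2-b(x)|\le\frac54|x-a(b)|$ and $0\le\chi(t)\le\min\{1,|t|^{-s}\}$. The mean value theorem therefore gives, for large $l$,

$$\sup|F_{b_l}-F_b|\le(s+1)\eta_l(2/l)^s.$$

Let $\delta_l$ be twice the right side. Then $\eta_l$ has the order of $\delta_l\log^s(1/\delta_l)$, and (2.6) follows.

(ii) Work in the Fréchet space of smooth functions with all derivatives bounded, and let $\mathcal B$ be defined by $\sup|b|<1/4$ and $\sup|b'|<1/4$. Put $\eta_l=e^{-l}$, and choose $\delta_l\to0$ with $\psi(\delta_l)\le\eta_l/l$.

Choose $\Theta$ so flat at $0$ that $\Theta(2/l)<\delta_l/2$ for all $l$. For example, for $t\ge0$ take $\Theta(t)=\sum_ic_i\,\omega(t-2/i)$, where $\omega(t)=e^{-1/t}$ for $t>0$, $\omega(t)=0$ otherwise, and the $c_i>0$ decrease fast enough.

Let $0\le\chi\le1$ be smooth and supported in $[-1,1]$. Then $b_l\to b$. The functions $F_{b_l}$ and $F_b$ differ only where $|x-a(b)|\le1/l$, and there both have modulus at most $\Theta(2/l)$. This gives (2.6). $\square$

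**Remark.** The constants and thresholds in Theorems 2.1 and 2.2 depend on the problem. They cannot be uniform even for polynomials of bounded degree: $(x-2)^s$ and $(x-2)^s-\delta$ have common data, but their solutions are $\delta^{1/s}$ apart. The values (1.5) are global minima, although accuracy $O(\delta)$ suffices, since it amounts to enlarging $\delta$. The nodes and the factorials in (1.4) were chosen for a short proof rather than for efficiency. Theorem 2.2 proves that a method exists but does not give a practical algorithm, and we do not know whether its factor $\delta^{-\varepsilon}$ can be replaced by a power of $\log(1/\delta)$.
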